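# The Sensing Race in Nonconvex Cognitive Radio Games: Equilibrium Efficiency for Long Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the joint sensing and power allocation game of Pang and Scutari, a secondary user that senses longer misses the primary user less often, and may therefore transmit more power. We ask what the network loses when selfish users exploit this to overpower one another. We give an exact answer in the limit of long frames, for any fixed numbers of users and carriers and any fixed nonzero channels. We assume that each user's detector has the same quality on all carriers, that sensing may fill almost the whole frame, and that the power budgets are too large to bind. The answer covers all Nash equilibria and a class of quasi-Nash equilibria that we prove to be nonempty.

Let $\delta>0$ be the relative gap between the two best detection exponents. Under individual interference constraints, the fraction of the optimal sum-throughput attained at equilibrium tends to $\delta^2$. If a price lets the best sensing user buy the whole interference allowance, the limit is $\min\{1,4\delta^2\}$. A large equi-sensing penalty alone gives $4\delta^2/(1+\delta)^2$. The two devices together give $1$.

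For arbitrary parameters, we also prove that the sensing overhead at any quasi-Nash equilibrium is at most logarithmic in the ratio of available power to tolerated interference, with a sharp leading constant.

## 1 Introduction and Motivation

In a Cognitive Radio (CR) network, secondary users (SUs) divide each frame between listening for a primary user (PU) and transmitting. Pang and Scutari [1] let each SU choose its sensing time, detection thresholds and powers selfishly. They protect the PU by bounding the transmit power *weighted by the probability of a missed detection*. Since the resulting game is nonconvex, they study its stationary points, the Quasi-Nash Equilibria (QNE).

This form of protection turns sensing time into permission to transmit: the allowed power grows exponentially with the time spent listening. An isolated SU uses that power against noise. In a network it also uses it against the other SUs, who can respond by listening longer themselves. How much of the frame does this race consume? Is it stopped by the two coordination devices of [1], interference pricing and the equi-sensing penalty?

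### 1.1 Related work

The relevant literature falls into three groups.

- **Equilibria of the sensing game.** Building on [3], the paper [1] proves that a QNE exists. It also shows that a large equi-sensing penalty selects a common sensing time that is optimal when powers, thresholds and price are frozen. Its experiments find this time close to the best common time, and find global constraints better than individual ones. The companion paper [2] gives sufficient conditions for existence and uniqueness of a Nash Equilibrium (NE) in a variant of the game. Recent work on QNE, such as [4, 5], concerns existence and computation. We know of no earlier analytical result on the efficiency of equilibria in this game.

- **The sensing–throughput trade-off.** The choice of sensing time by a single decision maker is studied in [6, 7]. No race arises there.

- **Inefficiency in wireless games.** Selfish power allocation can be very inefficient at high signal-to-noise ratio [8], and better technology can worsen equilibria [9]. A Braess-type paradox involving a binary decision to sense appears in [10]. In these models, sensing time does not buy power.

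We borrow the practice of comparing powers through their exponents from [11]. The role of the runner-up in our formulas parallels that of the marginal player in all-pay contests [12].

### 1.2 Main contributions

Let $D_1\ge D_2\ge\dots$ be the SUs' missed detection exponents, and let $\delta=1-D_2/D_1$. We work in the long-frame regime (A1)–(A4) of Sec. 3.2: fixed nonzero channels, detectors of equal quality across carriers, almost unrestricted sensing times, and power budgets that do not bind.

For $\delta>0$, Table 1 gives the limit of the equilibrium sum-throughput divided by the optimal one. It holds for every sequence of NE. It also holds for every sequence of *alert* QNE, in which unused sensing variables are at their most sensitive setting; we prove that these exist for long frames. Here $I$ is the global interference cap and $I_1$ is the individual cap of SU 1.

| | no penalty | large equi-sensing penalty |
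|---|---|---|
| $I>I_1$ (includes no pricing) | $\delta^2$ | $4\delta^2/(1+\delta)^2$ |
| $I<I_1$ | $\min\{1,4\delta^2\}$ | $1$ |

*Table 1: Limiting efficiency (Theorems 4 and 6).*

Our contributions are the following.

- We establish Table 1. Its entries do not depend on the channels or on the numbers of users and carriers. Either device alone gains a factor of at most four, while the two together remove the loss.
- We show that, in this regime, the SUs cannot escape the race by dividing the spectrum. Threshold optimization forces a user that wins one carrier to win all of them, at the same limiting rate. This is the main step of the proof.
- For arbitrary parameters, we bound the sensing overhead at every QNE by $\ln\Lambda$ plus lower-order terms, where $\Lambda$ is the ratio of available power to tolerated interference. The leading constant is optimal (Theorem 8).

Secs. 2 and 3 recall the model and the game. Sec. 4 treats freely chosen sensing times, and Sec. 5 the equi-sensing case. Sec. 6 covers identical users and finite parameters, and Sec. 7 concludes. The proofs are in the appendices.

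## 2 System Model

We use the model of [1], with $Q\ge2$ SUs, $N\ge1$ carriers and frame length $T$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### 2.1 The sensing phase

SU $q$ senses for a fraction $t_q=u_q^2$ of the frame, with normalized threshold $\gamma_{qk}$ on carrier $k$. By [1, eq. (3)], it recognizes a free carrier with probability $\Phi(\gamma_{qk})$, and misses an active PU with probability

$$m_{qk}=\Phi(-s_{qk}),\qquad s_{qk}=\sqrt{2D_{qk}T}\,u_q-\gamma_{qk}/\rho_{qk}.\tag{1}$$

In the notation of [1], our $\gamma_{qk}$ is $\hat\gamma_{q,k}$, and

$$u_q=\frac{\hat\tau_q}{\sqrt{f_qT}},\qquad \rho_{qk}=\frac{\sigma_{q,k|1}}{\sigma_{q,k|0}},\qquad D_{qk}=\frac{f_q(\mu_{q,k|1}-\mu_{q,k|0})^2}{2\sigma_{q,k|1}^2}>0 .$$

Thus $D_{qk}$ is the exponential rate at which the miss probability decays with sensing time. The upper limits on the two error probabilities, both at most $1/2$, take the form $\gamma_{qk}\ge b_{qk}$ and $s_{qk}\ge a_{qk}$, with constants $a_{qk},b_{qk}\ge0$.

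### 2.2 The transmission phase

SU $q$ puts power $p_{qk}\ge0$ on carrier $k$, and is *active* there if $p_{qk}>0$. Let $\sigma_{qk}>0$ and $h_{iqk}$ be the noise powers and cross gains, divided by the direct gains. Put

$$n_{qk}=\sigma_{qk}+\sum_{i\ne q}h_{iqk}p_{ik},\qquad r_{qk}=\ln\Big(1+\frac{p_{qk}}{n_{qk}}\Big).$$

The rate of SU $q$ during its transmission phase, and its throughput, are

$$S_q=\sum_k\Phi(\gamma_{qk})\,r_{qk},\qquad R_q=(1-t_q)S_q .$$

With weights $w_{qk}>0$, its average interference at the PU is $Y_q=\sum_k y_{qk}$, where $y_{qk}=w_{qk}m_{qk}p_{qk}$.

## 3 Game-Theoretic Formulation

### 3.1 The game and its equilibria

Let $\mathcal Y_q$ be the polyhedron of strategies $\mathbf x_q=(u_q,\mathbf p_q,\boldsymbol\gamma_q)$ that satisfy the two error limits, a power budget, a spectral mask, and bounds $0<t_q^{\min}\le t_q\le t_q^{\max}<1$. We assume it is nonempty. SU $q$ solves

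$$\max_{\mathbf x_q\in\mathcal Y_q}\ R_q-\pi Y_q-\frac{cT}{2}(u_q-\bar u)^2\quad\text{subject to}\quad Y_q\le I_q,\tag{2}$$

where $\bar u=\frac1Q\sum_iu_i$ and $c\ge0$ is the equi-sensing coefficient of [1]. The price satisfies

$$0\le\pi\ \perp\ I-\sum_qY_q\ge0 .\tag{3}$$

The caps $I_q$ are positive and finite, and $I\in(0,\infty]$. The value $I=\infty$ denotes the game without pricing, where $\pi=0$ and $\pi I$ is read as $0$.

An NE is a profile and a price satisfying (3) at which every SU solves (2) globally. A QNE is a profile and a price satisfying (3), with multipliers $0\le\lambda_q\perp I_q-Y_q\ge0$, such that each $\mathbf x_q$ is a stationary point for maximizing

$$L_q=R_q-\kappa_qY_q-\frac{cT}{2}(u_q-\bar u)^2,\qquad \kappa_q=\lambda_q+\pi,$$

over $\mathcal Y_q$. Every NE is a QNE for suitable multipliers [1, Proposition 5].

### 3.2 The long-frame regime

In Secs. 4 and 5 we let $T\to\infty$ under the following assumptions.

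- **(A1)** The detector constants do not depend on the carrier. We write them as $D_q,\rho_q,a_q,b_q$, number the users so that $D_1\ge D_2\ge\dots\ge D_Q$, and set $\delta=1-D_2/D_1$.
- **(A2)** The numbers $Q$ and $N$, the detector constants, noise powers, weights, caps and cross gains are fixed. All cross gains are positive.
- **(A3)** The sensing bounds are common to all users. The bound $t^{\min}\in(0,1/2)$ is fixed, $t^{\max}\to1$, and $T(1-t^{\max})\to\infty$.
- **(A4)** All budgets and masks are at least $e^{D'T}$, for some fixed $D'>D_1$.

The communication channels may be frequency selective, and the cross gains may be arbitrarily weak. Since $\gamma_{qk}\ge0$, the cap $Y_q\le I_q$ and (1) imply

$$p_{qk}\le e^{D_qt_qT+O(\ln T)},\qquad r_{qk}\le D_qt_qT+O(\ln T).\tag{4}$$

By (A4), budgets and masks are therefore slack for large $T$. This is the regime in which protection of the PU is what limits the power.

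## 4 Solution Analysis

### 4.1 The cooperative optimum

Let $R^{\rm opt}$ be the maximum of $\sum_qR_q$ over the profiles in $\prod_q\mathcal Y_q$ that satisfy all the interference caps.

**Proposition 1.** *Under (A1)–(A4), $R^{\rm opt}=(1+o(1))ND_1T/4$.*

*Proof.* See Appendix B.

This value is reached when SU 1 senses for half of the frame and transmits alone.

### 4.2 Alert quasi-Nash equilibria

Stationarity says nothing about the threshold of an unused carrier, because that threshold enters no payoff. For $c=0$, the same is true of the sensing time of a silent user. A QNE can therefore keep a user silent merely because these variables are badly set. We exclude this as follows.

**Definition 2.** A QNE is *alert* if $\gamma_{qk}=b_{qk}$ whenever $p_{qk}=0$ and, in the case $c=0$, also $t_q=t_q^{\max}$ whenever $\mathbf p_q=\mathbf 0$.

**Proposition 3.** *Every NE can be made an alert QNE without changing any throughput, by resetting the variables named in Definition 2. Under (A1)–(A4), for all large $T$, an alert QNE exists for every $c\ge0$.*

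*Proof.* See Appendix B.

All statements below about the throughputs of alert QNE thus apply to NE as well.

### 4.3 The outcome of the race

**Theorem 4.** *Assume (A1)–(A4) and $c=0$. Every sequence of alert QNE with $T\to\infty$ has the following properties.*

*(i) Suppose $\delta>0$ and $I\ne I_1$. Then $t_q\to1$ and $R_q\to0$ for all $q\ge2$. Moreover, $t_1\to t^\star$ and $R_1/R^{\rm opt}\to4(1-t^\star)^2$, where*

$$t^\star=\begin{cases}1-\delta/2,& I>I_1,\\ \max\{1/2,\ 1-\delta\},& I<I_1.\end{cases}$$

*(ii) If $\delta=0$, then $t_q\to1$ for all $q$, and $\sum_qR_q/R^{\rm opt}\to0$.*

*(iii) In both cases, no SU can gain more than $o(T)$ by any unilateral deviation.*

*Proof.* See Appendix C.

When $I>I_1$, the sum-throughput is asymptotically

$$NT\,\frac{(D_1-D_2)^2}{4D_1}.$$

The losers listen for almost the whole frame and earn almost nothing, yet their interference sets the throughput of the network. Improving the second-best detector, while it remains second, lowers that throughput.

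When $I<I_1$, SU 1 may buy the whole allowance. If $\delta<1/2$, it must still sense long enough to match the largest power exponent that SU 2 could reach.

**Remark 5.** Alertness cannot be dropped. Let $I<I_1$ and take an alert QNE of the game with SU 1 alone. The arguments of Appendices A–C apply to that game. They give $t_1\to1/2$, $\pi I\to N/2$, and exponentially large power on each carrier.

Add the other SUs with zero power, $\lambda_q=0$, and thresholds so high that $s_{qk}=a_q$. Their derivatives in the powers are negative and their other derivatives vanish, so this is a QNE. Its efficiency tends to $1$. For $\delta<1/2$, however, SU 2 can gain an amount of order $T$ by sensing longer and entering.

## 5 The Equi-sensing Case

A common sensing time might be expected to end the race. This turns out to depend on the caps.

**Theorem 6.** *Assume (A1)–(A4), $\delta>0$ and $I\ne I_1$. Let $c\to\infty$, at any rate, as $T\to\infty$. Along every sequence of alert QNE, all the $t_q$ tend to*

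$$t^\star=\begin{cases}1/(1+\delta),& I>I_1,\\ 1/2,& I<I_1.\end{cases}$$

*Moreover, $R_q\to0$ for $q\ge2$, $R_1/R^{\rm opt}\to4(1-t^\star)^2$, and no SU can gain more than $o(T)$ by any unilateral deviation.*

*Proof.* See Appendix C.

This is consistent with the optimality property in [1, Theorem 7], which holds the powers fixed. A longer common time also lets the losers raise their powers, and the penalty does not account for that. When $I<I_1$, the price silences the losers, and the penalty prevents them from returning with a longer sensing time.

## 6 Identical Users and Finite Parameters

The condition $\delta>0$ in Theorem 6 is needed. With identical users, even the two devices together can fail.

**Proposition 7.** *Let $N=1$. Let all users have the same fixed constants $D,\rho,a,b,\sigma,w,t^{\min}$, the same cap $I_0$ and the same bound $t^{\max}$, and let all cross gains equal a fixed $h>0$. Fix $I$, and put*

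$$\bar r=\ln\Big(1+\frac1{(Q-1)h}\Big),\qquad E=\frac{1-e^{-\bar r}}{\bar r},\qquad y_0=\min\{I_0,I/Q\}.$$

*Suppose that $t^{\max}\to1$ and $\liminf EDT(1-t^{\max})>1$ as $T\to\infty$. For large $T$ and every $c\ge0$, the symmetric profile $t=t^{\max}$, $\gamma=b$, $p=y_0/(wm)$ is an alert QNE, provided that the budgets and masks allow it. Its sum-throughput is at most $Q\bar r(1-t^{\max})$, which tends to zero.*

*Proof.* See Appendix D.

The same users would obtain a positive constant throughput by not sensing at all and transmitting at power $y_0/w$.

Our last result limits the time that any race can consume. It needs none of (A1)–(A4) and holds for all QNE. Let $\bar Y_q$ be the maximum of $\sum_kw_{qk}p_{qk}$ under the budget and mask of SU $q$. Define

$$\Lambda=\max\Big\{1,\ \max_q\frac{\bar Y_q}{I_q},\ \frac{\sum_q\bar Y_q}{I}\Big\},\qquad t_0=\max_q\min_{\mathcal Y_q}t_q,$$

and let $A=\max_{q,k}\rho_{qk}a_{qk}$ and $B=\max_{q,k}b_{qk}/\rho_{qk}$.

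**Theorem 8.** *For all parameters and all $c\ge0$, every QNE satisfies*

$$\sum_qS_q\le\Big(\ln\Lambda+B\sqrt{\tfrac12\ln\Lambda}+\frac{A+B}2+\frac14+\frac1{1-t_0}\Big)\sum_qR_q .$$

*The coefficient $1$ of $\ln\Lambda$ cannot be reduced, even for $N=1$ and fixed $A$, $B$ and $t_0$.*

*Proof.* See Appendix D.

The ratio $\sum_qS_q/\sum_qR_q$ is the factor lost to listening. For fixed $A$, $B$ and $t_0$, its worst value over all networks and all QNE is therefore $(1+o(1))\ln\Lambda$.

## 7 Conclusions

Probabilistic interference constraints make sensing time a means of competition. In the regime (A1)–(A4), with a unique best detector, that detector wins the whole band at every NE and alert QNE. The efficiency is then of order $\delta^2$ in three of the four designs of Table 1. It tends to one in the fourth, which combines a common sensing time with a price that lets the winner buy the whole allowance.

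These formulas are limits within the Gaussian detector model of [1], and we give no rate of convergence. Exact formulas for detectors whose quality varies across carriers, or for binding power budgets, remain open.

## Appendix A: Stationarity and Thresholds

Let $H(s)=\varphi(s)/\Phi(-s)$. We use the classical facts $H(s)>s$ and $0<H'(s)=H(s)(H(s)-s)<1$ [13]. They give $H(0)\le H(s)\le s+1$ for $s\ge0$.

Put $\zeta_{qk}=1-e^{-r_{qk}}=p_{qk}/(n_{qk}+p_{qk})$, so that

$$\frac{r}{1+r}\le\zeta\le\min\{1,r\}.$$

We omit indices when they are clear. Differentiation gives

$$\frac{\partial L_q}{\partial p_{qk}}=\frac{(1-t)\Phi(\gamma)}{n+p}-\kappa wm,\tag{5}$$

$$\frac{\partial L_q}{\partial\gamma_{qk}}=(1-t)\Phi(\gamma)\,r\,H(-\gamma)-\frac{\kappa yH(s)}{\rho}.\tag{6}$$

Also $\partial L_q/\partial u_q=G_q-\theta(u_q-\bar u)$, where $\theta=cT(1-1/Q)$ and

$$G_q=-2u_qS_q+\sum_k\sqrt{2D_{qk}T}\,\kappa_qy_{qk}H(s_{qk}).\tag{7}$$

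In the rest of this appendix, (A1)–(A4) hold and $T$ is large. Budgets and masks are then slack at a QNE. So (5) is nonpositive, and is zero on active carriers. Hence $\kappa_q>0$ and

$$\kappa_qy_{qk}=(1-t_q)\Phi(\gamma_{qk})\zeta_{qk}.\tag{8}$$

**Lemma 9.** *Alert QNE have the following properties, uniformly in (a) and (b).*

*(a) $\gamma_{qk}=O(\sqrt{\ln T})$. Consequently $s_{qk}>a_q$, and*

$$H(s_{qk})=(1+o(1))\sqrt{2D_qT}\,u_q,\qquad \ln(1/m_{qk})=D_qt_qT+o(T).$$

*(b) If $r_{qk}\le1$, then $\gamma_{qk}=b_q$.*

*(c) If $r_{qk}/T\to\nu>0$ along a sequence, then $\gamma_{qk}\to\infty$. If also $r_{qj}/T$ has a limit smaller than $\nu$, then $m_{qk}/m_{qj}\to\infty$.*

*Proof.* Suppose $\gamma>b$. The carrier is active, by alertness, and lowering $\gamma$ is feasible. So (6) is nonnegative, and (8) gives

$$\rho H(-\gamma)\ge H(s)\,\frac{\zeta}{r}\ge \frac{H(s)}{1+r}.\tag{9}$$

Here $H(-\gamma)\le2\varphi(\gamma)$, $H(s)\ge H(0)$, and $r=O(T)$ by (4). Therefore $\gamma=O(\sqrt{\ln T})$. The rest of (a) follows from (1) and $t\ge t^{\min}$.

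If $r\le1$, the right side of (9) tends to infinity, while the left side is at most $\rho H(0)$. This proves (b).

By (a), raising $\gamma$ is always feasible. Thus $\rho H(-\gamma)\le H(s)\zeta/r$ on active carriers, with equality if $\gamma>b$. On the carrier $k$ of part (c), the right side is $O(T^{-1/2})$, so $\gamma_{qk}\to\infty$.

We claim that $\gamma_{qk}-\gamma_{qj}\ge c_1/\sqrt{\ln T}$ for some $c_1>0$. This is clear when $\gamma_{qj}=b_q$. Otherwise equality holds on both carriers, and

$$\frac{H(-\gamma_{qj})}{H(-\gamma_{qk})}\ge(1+o(1))\frac{r_{qk}}{1+r_{qj}}\ge1+c_2$$

for some $c_2>0$. The function $\ln H(-\gamma)$ is decreasing, with slope of magnitude $H(-\gamma)+\gamma=O(\sqrt{\ln T})$. The claim follows.

Finally, $\ln(m_{qk}/m_{qj})=\int_{s_{qk}}^{s_{qj}}H$ is at least a constant times $\sqrt{T/\ln T}$. ∎

Combining (7), (8) and Lemma 9(a), we obtain

$$G_q=2u_q\sum_k\Phi(\gamma_{qk})\Big[(1+o(1))D_qT(1-t_q)\zeta_{qk}-r_{qk}\Big].\tag{10}$$

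Since the constraints $s_{qk}\ge a_q$ are slack,

$$G_q\le\theta(u_q-\bar u)\ \text{ if }t_q<t^{\max},\qquad G_q\ge\theta(u_q-\bar u)\ \text{ if }t_q>t^{\min}.\tag{11}$$

## Appendix B: Proofs of Propositions 1 and 3

**Proof of Proposition 1.** For $i\ne q$,

$$\frac{p_{qk}}{n_{qk}}\cdot\frac{p_{ik}}{n_{ik}}\le\frac1{h_{iqk}h_{qik}}.\tag{12}$$

So on each carrier all rates except the largest are bounded. By (4) and $t(1-t)\le1/4$, each carrier contributes at most $D_1T/4+O(\ln T)$ to the sum-throughput.

Conversely, let SU 1 transmit alone, with $t_1=1/2$, $\gamma_{1k}=\ln T$ and $y_{1k}=\min\{I,I_1\}/N$. This is feasible for large $T$. It gives $\Phi(\gamma_{1k})\to1$ and $r_{1k}=D_1T/2+o(T)$. ∎

**Proof of Proposition 3.** Lowering a threshold to its bound preserves feasibility, and so does raising a sensing time to its bound. For the variables named in Definition 2, these changes affect no payoff and no other user's problem. The new profile is thus an NE, and hence an alert QNE.

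For existence, fix a large $T$ and add the constraints $p_{qk}\ge\varepsilon$. The $m_{qk}$ are bounded away from zero on $\mathcal Y_q$. So there is an $M$, independent of $\varepsilon$, such that (5) is negative whenever $\kappa_q\ge M$. Restrict each $\lambda_q$, and $\pi$ if $I<\infty$, to $[0,M]$.

Consider the variational inequality for the map

$$\Big((-\nabla_{\mathbf x_q}L_q)_q,\ \ (I_q-Y_q)_q,\ \ I-\sum_qY_q\Big),$$

omitting the last component if $I=\infty$. The map is continuous and the set is nonempty, compact and convex, so a solution exists [14, Corollary 2.2.5].

If $\lambda_q=M$ at a solution, then $Y_q\ge I_q$, while all powers of SU $q$ equal $\varepsilon$. This is impossible for small $\varepsilon$. Likewise $\pi<M$. Hence all caps and complementarity conditions hold, and (4) applies.

Raising a power is therefore feasible, so (8) holds with "$\ge$". All carriers are active, and the proofs of Lemma 9(a) and (b) use only this inequality. Both parts thus hold, uniformly in $\varepsilon$, and (10) holds with "$\ge$".

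Let $\varepsilon\to0$ along a sequence on which the solutions converge. Every point of $\mathcal Y_q$ is a limit of points of the restricted sets, so the limit is a QNE.

If $p_{qk}\to0$, then eventually $r_{qk}\le1$, and so $\gamma_{qk}=b_q$. If $c=0$ and $\mathbf p_q\to\mathbf 0$, then eventually $\zeta_{qk}\ge r_{qk}/2>0$ for all $k$. Since $T(1-t^{\max})$ is large, this gives $G_q>0$, and so $t_q=t^{\max}$. The limit is therefore alert. ∎

## Appendix C: Proofs of Theorems 4 and 6

The asserted limits do not depend on a subsequence, so we may pass to subsequences freely. We assume that $t_q\to\bar t_q$ and $r_{qk}/T\to\nu_{qk}$, and that the sets of positive powers and positive multipliers are constant. Put

$$\xi_q=D_q\bar t_q,\qquad \xi=\max_q\xi_q,\qquad W_k=1+\sum_qp_{qk}.$$

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $T$.

**Step 1: Power levels.** All gains are positive, so $n_{qk}+p_{qk}\asymp W_k$. Since $1/2\le\Phi(\gamma)\le1$, stationarity in (5) gives

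$$W_k\gtrsim\frac{1-t_q}{\kappa_qm_{qk}},\qquad\text{with }\asymp\text{ if SU }q\text{ is active on }k.\tag{13}$$

By (8) and complementarity, $\lambda_qI_q\le N$ and $\pi I\le QN$. So the $\kappa_q$ are bounded. Also $1/T\le1-t_q\le1$.

Now (13) and Lemma 9(a) bound $W_k$ from below, and (4) bounds it from above. As $r_{qk}=\ln(W_k/n_{qk})+O(1)$, we get, for all $q$ and $k$,

$$\frac{\ln W_k}{T}\to\xi,\qquad \frac{\ln n_{qk}}T\to\xi-\nu_{qk},\qquad \xi-\max_{i\ne q}\xi_i\le\nu_{qk}\le\xi_q .\tag{14}$$

Suppose that SU $i$ is active on $k$ and that $\kappa_q\le\kappa_i$. Applying (13) to both users gives $m_{ik}/m_{qk}\lesssim T$. Therefore

$$\text{SU }i\text{ is active on some carrier and }\kappa_q\le\kappa_i\quad\Longrightarrow\quad \xi_q\le\xi_i.\tag{15}$$

**Step 2: The spectrum is not divided.**

**Lemma 10.** *If $\nu=\max_{q,k}\nu_{qk}>0$, then one user $v$, the winner, has $\nu_{vj}=\nu$ on every carrier $j$. All rates of the other users tend to zero exponentially in $T$, and $\xi_v=\xi$.*

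*Proof.* Choose $v$ and $k$ with $\nu_{vk}=\nu$. For $i\ne v$, (12) gives $r_{ik}\to0$, so $\gamma_{ik}=b_i$ by Lemma 9(b). By (A1), it follows that $m_{ik}\le m_{ij}$ for every $j$. Thus, if some $i\ne v$ is active on $j$,

$$W_j\asymp\frac{1-t_i}{\kappa_im_{ij}}\le\frac{1-t_i}{\kappa_im_{ik}}\lesssim W_k.\tag{16}$$

Suppose now that $\nu_{vj}<\nu$. By (13) for SU $v$ and Lemma 9(c),

$$W_j/W_k\gtrsim m_{vk}/m_{vj}\to\infty .$$

By (16), no other user is active on $j$. Then $n_{vj}=\sigma_{vj}$, and (14) gives $\nu_{vj}=\xi\ge\nu$, a contradiction.

The statement about the other users now follows from (12). Finally, $W_k\asymp p_{vk}$, so (4) and (14) give $\xi\le\xi_v$. ∎

**Step 3: Sensing times.** Let $c=0$, and suppose that all rates of SU $q$ are $o(T)$. We show that $\bar t_q=1$. Whenever $t_q<t^{\max}$, the user is active somewhere by alertness, and $G_q\le0$ by (11). Using $r\le(1+r)\zeta$ in (10), we get

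$$(1+o(1))D_qT(1-t_q)\le1+\max_kr_{qk}=o(T).$$

Since also $t^{\max}\to1$, this proves $\bar t_q=1$.

Let instead $c\to\infty$. By (4) and (10), $G_q=O(T)$. If $u_q>\bar u$, then $t_q>t^{\min}$, so (11) gives $u_q-\bar u=O(1/c)$. The deviations from the mean sum to zero, so all of them are $O(1/c)$. In particular, all the $\bar t_q$ coincide.

**Lemma 11.** *In both cases, a winner $v$ satisfies $1/2\le\bar t_v<1$, and*

$$\nu=D_v(1-\bar t_v),\qquad \frac{R_v}{NT}\to D_v(1-\bar t_v)^2.\tag{17}$$

*Proof.* Let $G=G_v$ if $c=0$, and $G=\sum_qG_q$ if $c\to\infty$. The penalty terms cancel in the sum. So (11) gives, for large $T$, $G\le0$ if $\bar t_v<1$, and $G\ge0$ if $\bar t_v>t^{\min}$.

By Lemmas 9(c) and 10, $\Phi(\gamma_{vk})\to1$ and $\zeta_{vk}\to1$ on all carriers, and $G_q=o(1)$ for $q\ne v$. Hence (10) gives

$$\frac{G}{2NT}\to\sqrt{\bar t_v}\,\big(D_v(1-\bar t_v)-\nu\big).$$

If $\bar t_v=1$, this limit is negative although $G\ge0$. So $\bar t_v<1$, and then $D_v(1-\bar t_v)\le\nu\le D_v\bar t_v$. It follows that $\bar t_v\ge1/2>t^{\min}$, so the limit is zero. This proves (17). ∎

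**Step 4: Who wins.** Let $c=0$. If $v$ is a winner, Steps 2 and 3 give

$$D_q=\xi_q\le\xi_v<D_v\qquad\text{for all }q\ne v.$$

Hence $v=1$ and $\delta>0$. For $\delta=0$ there is thus no winner, so all rates are $o(T)$ and all $\bar t_q=1$. With Proposition 1, this proves Theorem 4(ii).

For $\delta>0$ a winner must exist. Otherwise all $\bar t_q=1$, and (14) gives $\nu_{1k}\ge D_1-D_2>0$, a contradiction.

Let $c\to\infty$ and $\delta>0$. Then (14) gives $\nu_{1k}\ge(D_1-D_2)\bar t_1>0$, so SU 1 is again the winner.

In either case with $\delta>0$, the losers share one limiting sensing time. Therefore $\xi_2=\max_{q\ge2}\xi_q\le\xi_1$.

**Step 5: The interference seen by the winner.**

**Lemma 12.** *Let $\delta>0$. If $I>I_1$, then $\nu=\xi_1-\xi_2$. If $I<I_1$, then $\nu=\xi_1$ or $\xi_1=\xi_2$.*

*Proof.* Let $I>I_1$. We find a user $i\ge2$ with $\xi_i=\xi_2$ and with $Y_i$ bounded away from zero.

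If $\lambda_2>0$, then $Y_2=I_2$, and we take $i=2$. Otherwise $\pi=\kappa_2>0$. The global cap is then tight, so $\sum_{i\ge2}Y_i\ge I-I_1$. Along a subsequence, some fixed $i\ge2$ has $Y_i\ge(I-I_1)/Q$. Since $\kappa_2=\pi\le\kappa_i$, (15) gives $\xi_i=\xi_2$.

Along a further subsequence, $y_{ik}$ is bounded away from zero on a fixed carrier $k$. By Lemma 9(a), $T^{-1}\ln p_{ik}\to\xi_2$. By (4), no loser has a larger exponent. So $T^{-1}\ln n_{1k}\to\xi_2$, and (14) and Lemma 10 give $\nu=\nu_{1k}=\xi_1-\xi_2$.

Let $I<I_1$. Then $\lambda_1=0$, so $\kappa_1\le\kappa_i$ for all $i$. If $\xi_1>\xi_2$, then (15) shows that all the other users are silent. Hence $\nu=\xi_1$ by (14). ∎

We now combine Lemma 12 with (17), writing $t=\bar t_1$.

- If $c=0$ and $I>I_1$, then $D_1(1-t)=D_1t-D_2$. So $t=1-\delta/2$.
- If $c=0$ and $I<I_1$, then $t\ge1/2$ and $D_1t\ge D_2$, and one of these is an equality. So $t=\max\{1/2,1-\delta\}$.
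- If $c\to\infty$ and $I>I_1$, then $D_1(1-t)=(D_1-D_2)t$. So $t=1/(1+\delta)$.
- If $c\to\infty$ and $I<I_1$, then $\xi_1>\xi_2$, so $D_1(1-t)=D_1t$ and $t=1/2$.

By (17) and Proposition 1, $R_1/R^{\rm opt}\to4(1-t)^2$. By Lemma 10, $R_q\to0$ for $q\ge2$.

**Step 6: Deviations.** Put $\nu_q=\nu$ if $q$ is a winner, and $\nu_q=0$ otherwise. By (4) and (14), a feasible deviation of SU $q$ with sensing fraction $t'$ has throughput at most

$$NT(1-t')\max\{0,\ D_qt'-\xi+\nu_q\}+o(T),\tag{18}$$

uniformly over deviations. At equilibrium the user pays at most $N$ by (8), and its penalty is $o(T)$ by Step 3. So it saves only $o(T)$ on these two terms.

For the winner, (17) gives

$$(1-t')(D_1t'-\xi+\nu)=D_1\big[(1-\bar t_1)^2-(t'-\bar t_1)^2\big].$$

Thus (18) is at most $R_1+o(T)$.

For any other user and $c=0$, we have $D_q=\xi_q\le\xi$, so (18) is $o(T)$. If $c\to\infty$, a profitable deviation has penalty $O(T)$, which forces $t'\to\bar t_q$. Since $D_q\bar t_q\le\xi$, (18) is again $o(T)$. This completes the proofs of Theorems 4 and 6. ∎

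## Appendix D: Proofs of Proposition 7 and Theorem 8

**Proof of Proposition 7.** At the stated profile, $s=(1+o(1))\sqrt{2DT}$, $p\to\infty$, and $r$ tends to $\bar r$ from below. Choose $\kappa$ so that (5) vanishes, which gives (8). Set $(\lambda_q,\pi)=(\kappa,0)$ if $I_0\le I/Q$, and $(\lambda_q,\pi)=(0,\kappa)$ otherwise. All complementarity conditions then hold.

Since $H(s)\zeta/r\to\infty$, the derivative (6) is negative, as allowed at $\gamma=b$. The penalty has zero derivative at a symmetric profile. By (7) and (8),

$$G_q=2u\,\Phi(b)\,r\,\big[(1+o(1))EDT(1-t^{\max})-1\big]>0,$$

as allowed at $t=t^{\max}$. So the profile is a QNE. It is alert because all powers are positive. The throughput bound follows from $r\le\bar r$. ∎

**Proof of Theorem 8.** Let $s\ge0$ and $\ell=\ln(1/m)=\ln2+\int_0^sH$. The ratio $H(s)/s$ is decreasing, because $sH'(s)<s<H(s)$ for $s>0$. Hence $2\ell\ge sH(s)\ge s^2$. Together with $H(s)\le s+1$, this gives

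$$H(s)(s+B)\le2F(\ell),\qquad F(\ell)=\ell+B\sqrt{\ell/2}+B/2.\tag{19}$$

Consider a user with $t_q>t_0$. Its lower time bound is slack. Also, on no carrier are both error limits tight, since a smaller $t_q$ would then be infeasible. So the following direction is feasible. Take $\dot u_q=-u_q$, keep the powers fixed, and on each carrier take

$$\dot\gamma=\begin{cases}0,&\gamma=b,\\ -\gamma,&\gamma>b\text{ and }s>a,\\ -(\gamma+\rho a),&s=a.\end{cases}$$

By (1), the corresponding values of $\dot s$ are $-(s+b/\rho)$, $-s$ and $0$. In all cases, $-\dot\gamma\le\gamma+A$ and $-\dot s\le s+B$. The derivative of $L_q$ in this direction is nonpositive, so

$$2t_qS_q+\theta u_q(u_q-\bar u)\le\sum_k\Big[(1-t_q)\varphi(\gamma)(\gamma+A)\,r+\kappa_q\,yH(s)(s+B)\Big].\tag{20}$$

For $\gamma\ge0$ we have $\gamma\varphi(\gamma)\le1/4$ and $\varphi(\gamma)\le1/2\le\Phi(\gamma)$. The first terms on the right therefore sum to at most $(A+1/2)R_q$.

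Sum (20) over the users with $t_q>t_0$. The penalty terms have a nonnegative sum by Chebyshev's sum inequality, because $u\,\mathbf 1\{u^2>t_0\}$ is nondecreasing for $u>0$. Each remaining user satisfies $t_qS_q\le R_q\,t_0/(1-t_0)$. Using $S_q=R_q+t_qS_q$ and (19), we obtain

$$\sum_qS_q\le\Big(\frac1{1-t_0}+\frac A2+\frac14\Big)\sum_qR_q+\sum_{q,k}\kappa_qy_{qk}F\Big(\ln\frac1{m_{qk}}\Big).\tag{21}$$

Let $K=\sum_{q,k}\kappa_qy_{qk}$. Lowering a positive power is always feasible, so (5) gives $\kappa y\le(1-t)\Phi(\gamma)\zeta$. As $\zeta\le r$, we have $K\le\sum_qR_q$. By complementarity,

$$\sum_{q,k}\frac{\kappa_qy_{qk}}{m_{qk}}\le\sum_q(\lambda_q+\pi)\bar Y_q\le\Lambda\Big(\sum_q\lambda_qI_q+\pi I\Big)=\Lambda K .$$

The function $F\circ\ln$ is increasing and concave on $[1,\infty)$. By Jensen's inequality, the last sum in (21) is at most $KF(\ln\Lambda)$; this is trivial if $K=0$. The bound follows.

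For sharpness, fix $\varepsilon>0$ and apply Proposition 7 with $1-t^{\max}=(1+\varepsilon)/(EDT)$. Take budgets and masks equal to $2p$. Then $\Lambda=2/m$, so $\ln\Lambda=(1+o(1))DT$. The constants $A$ and $B$ are fixed, and $t_0=t^{\min}$ for large $T$. At this QNE,

$$\frac{\sum_qS_q}{\sum_qR_q}=\frac1{1-t^{\max}}=(1+o(1))\frac{E}{1+\varepsilon}\ln\Lambda .$$

Since $E\to1$ as $h\to\infty$, the coefficient can be made arbitrarily close to $1$. ∎

## References

[1] J.-S. Pang and G. Scutari, "Joint sensing and power allocation in nonconvex cognitive radio games: Quasi-Nash equilibria," arXiv:1212.6225, 2012.

[2] G. Scutari and J.-S. Pang, "Joint sensing and power allocation in nonconvex cognitive radio games: Nash equilibria and distributed algorithms," arXiv:1212.6437, 2012.

[3] J.-S. Pang and G. Scutari, "Nonconvex games with side constraints," *SIAM J. Optim.*, vol. 21, 2011.

[4] Z. Xiao and U. V. Shanbhag, "Computing equilibria in stochastic nonconvex and non-monotone games via gradient-response schemes," arXiv:2504.14056, 2025.

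[5] Z. Xiao and U. V. Shanbhag, "Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games," arXiv:2603.00934, 2026.

[6] Y.-C. Liang, Y. Zeng, E. C. Y. Peh, and A. T. Hoang, "Sensing-throughput tradeoff for cognitive radio networks," *IEEE Trans. Wireless Commun.*, vol. 7, 2008.

[7] L. Luo and S. Roy, "Efficient spectrum sensing for cognitive radio networks via joint optimization of sensing threshold and duration," *IEEE Trans. Commun.*, vol. 60, 2012.

[8] R. Etkin, A. Parekh, and D. Tse, "Spectrum sharing for unlicensed bands," *IEEE J. Sel. Areas Commun.*, vol. 25, 2007.

[9] M. Dinitz and M. Parter, "Braess's paradox in wireless networks: The danger of improved technology," in *Proc. DISC*, 2013.

[10] M. Le Treust, Y. Hayel, S. Lasaulce, and M. Debbah, "'To sense' or 'not to sense' in energy-efficient power control games," arXiv:1210.6370, 2012.

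[11] R. Etkin, D. Tse, and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] R. Siegel, "All-pay contests," *Econometrica*, vol. 77, 2009.

[13] M. R. Sampford, "Some inequalities on Mill's ratio and related functions," *Ann. Math. Statist.*, vol. 24, 1953.

[14] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
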